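# A SHORT PROOF OF THE CONVERGENCE RATE FOR SPLINE ESTIMATORS OF ADDITIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A short proof is given of the theorem of Xue and Yang that polynomial spline estimators in the additive coefficient model converge at the univariate rate under geometric strong mixing. All sample averages that enter the problem are collected in one vector, whose variance is bounded independently of its length. The theorem then follows from the normal equations. No exponential inequality, B-spline stability theorem or martingale argument is used. The errors need only two moments, and the original high moment condition on the regressors is not needed.

*Key words and phrases:* Additive coefficient model, covariance inequality, least squares, mean square convergence, polynomial spline, strong mixing.

## 1. Introduction

Nonparametric regression on many predictors is practical only when the regression function has some structure. Two familiar structures are additivity (Stone (1985)) and linearity with varying coefficients (Hastie and Tibshirani (1993)). The additive coefficient model of Xue and Yang (2006a) combines them:

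$$m(\mathbf X,\mathbf T)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(X_s)\Big\}T_l. \tag{1.1}$$

The main theorem of Xue and Yang (2006b) says that one least squares spline fit estimates every component of (1.1) at the univariate rate, even when the data are only strongly mixing and $\mathbf T$ is unbounded. Their proof follows Huang (1998) in comparing empirical and theoretical norms, and makes the comparison through an exponential inequality.

General results on series regression do not directly cover this theorem. Newey (1997) gave the simplest argument known to us, based on second moments, but he treats independent data and a bounded basis, and assumes an eigenvalue bound. Chen and Christensen (2015) use a matrix exponential inequality for $\beta$-mixing regressors, with a bounded basis and martingale difference errors. Brownlees and Guðmundsson (2021) allow strong mixing and unbounded regressors, but require more than two moments and lose a logarithmic factor.

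In this paper we prove the theorem from a single variance bound. Splines are written in terms of monomials on the individual knot intervals. The vector of these monomials has bounded $\ell_1$ norm however many knots there are, and so does the vector of their pairwise products. A bound on the $\ell_1$ norm reduces the variance of a vector average to that of a scalar average. The Gram matrix, the noise, the empirical approximation error and the centering constants can therefore be controlled together.

Several ideas are borrowed. Controlling a Gram matrix by its second moment is the method of Newey (1997). The reduction to scalars by averaging over signs is the device used by Rio (2017, Chapter 1) for projection density estimators. Piecewise polynomial coordinates are standard, and Dedecker and Merlevède (2017), for example, use them with dependent data. Our contribution is to combine these into one estimate that gives the whole theorem under its stated assumptions. Only two results are quoted: Jackson's approximation theorem (3.1) and the scalar covariance inequality (A.1).

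Section 2 sets out the model and its identifiability. Section 3 states the theorem and compares the proofs. Section 4 gives an example that clarifies the assumption on the errors. The Appendix lists the conditions and proves the theorem.

## 2. The Model

The observations $\{(Y_i,\mathbf X_i,\mathbf T_i)\}_{i=1}^n$ come from a strictly stationary process, with $\mathbf X_i\in\chi=[0,1]^{d_2}$, $\mathbf T_i\in R^{d_1}$ and

$$Y_i=m(\mathbf X_i,\mathbf T_i)+e_i,\qquad e_i=\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i. \tag{2.1}$$

As in Xue and Yang (2006b), the $\varepsilon_i$ are i.i.d. and satisfy $E(\varepsilon_i|\mathbf X_i,\mathbf T_i)=0$ and $E(\varepsilon_i^2|\mathbf X_i,\mathbf T_i)=1$. Each $\varepsilon_i$ is independent of the $\sigma$-field $\mathcal F_i$ generated by $\{(\mathbf X_j,\mathbf T_j),j\le i\}$. The function $m$ has the form (1.1), normalized by

$$E\alpha_{ls}(X_s)=0,\qquad 1\le l\le d_1,\ 1\le s\le d_2. \tag{2.2}$$

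For a function $\phi$ of one observation, let $E_n\phi$ be its sample average and $E\phi$ its integral under the stationary law. If $\phi$ depends on the data, it is held fixed in this integral. Write

$$\nu_n=E_n-E,\qquad \langle\phi_1,\phi_2\rangle=E(\phi_1\phi_2),\qquad \|\phi\|_2^2=E\phi^2 .$$

The following lemma shows that the components are identifiable. Centering under Lebesgue measure makes them orthogonal, so Lemma 1 of Stone (1985) is not required.

**Lemma 1.** *Assume* (C1) *and* (C2)(i) *of the Appendix. Let $g=\sum_{l,s}g_{ls}(x_s)t_l$, where the $g_{ls}$ are square integrable on $[0,1]$ and $\int_0^1g_{ls}=0$ for $s\ge2$. Then*

$$\|g\|_2^2\ge c_1c_3\sum_{l,s}\int_0^1g_{ls}^2\ge\frac{c_1c_3}{c_2}\sum_{l,s}\|g_{ls}\|_2^2 .$$

**Proof.** Conditioning on $\mathbf X$ and using the lower bounds in (C2)(i) and (C1) gives

$$\|g\|_2^2\ge c_1c_3\sum_l\int_\chi\Big\{\sum_sg_{ls}(x_s)\Big\}^2d\mathbf x .$$

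Each cross term is a product of two integrals, at least one of which is zero. This proves the first inequality. The second is the upper bound in (C1). ∎

## 3. Polynomial Spline Estimation

### 3.1. The estimators

Fix an integer $p\ge1$. For each $s$, take knots $0=x_{s,0}<x_{s,1}<\cdots<x_{s,N_n+1}=1$. They divide $[0,1]$ into intervals $I_{s,j}=[x_{s,j},x_{s,j+1})$, $0\le j\le N_n$, with the last one closed. Let $h$ be the largest of the lengths $|I_{s,j}|$ over all $s$ and $j$. The spline space $\varphi_s$ consists of the functions in $C^{p-1}([0,1])$ that are polynomials of degree at most $p$ on every $I_{s,j}$.

Jackson's theorem for splines (de Boor (2001, p.149)) states that for every $\alpha\in C^{p+1}([0,1])$ there is a $\beta\in\varphi_s$ with

$$\|\alpha-\beta\|_\infty\le C_p\|\alpha^{(p+1)}\|_\infty h^{p+1}, \tag{3.1}$$

where $C_p$ depends only on $p$.

The approximation space and the estimator of $m$ are

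$$\mathcal M_n=\Big\{\sum_{l,s}g_{ls}(x_s)t_l:\ g_{ls}\in\varphi_s\Big\},\qquad \hat m\in\operatorname*{argmin}_{g\in\mathcal M_n}E_n(Y-g)^2 . \tag{3.2}$$

Each $\varphi_s$ contains the constants, and an additive function on $\chi$ determines its components up to constants. Hence $\hat m$ has exactly one representation

$$\hat m=\sum_l\Big\{\hat\alpha_{l0}+\sum_s\hat\alpha_{ls}(x_s)\Big\}t_l,\qquad \hat\alpha_{ls}\in\varphi_s,\quad E_n\hat\alpha_{ls}=0. \tag{3.3}$$

These are the estimators of Xue and Yang (2006b), and the following is their Theorem 1.

**Theorem 1.** *Suppose that* (C1)–(C5) *hold and that every $\alpha_{ls}$, $s\ge1$, belongs to $C^{p+1}([0,1])$. Then*

$$\Delta_n:=\|\hat m-m\|_2+\max_l|\hat\alpha_{l0}-\alpha_{l0}|+\max_{l,s}\|\hat\alpha_{ls}-\alpha_{ls}\|_2=O_p\big(h^{p+1}+(nh)^{-1/2}\big).$$

Under (C3) the rate is $n^{-(p+1)/(2p+3)}$. The proof gives a finite sample bound, stated as Theorem 2 in the Appendix. It shows that (C2)(ii) can be dropped, and that the prescribed order of $N_n$ can be replaced by $nh^2\to\infty$. The separate result of Xue and Yang (2006b) on BIC model selection is not considered here.

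### 3.2. Comparison with earlier proofs

Table 1 lists the tasks in the original proof and what replaces each of them.

Table 1. Ingredients of the two proofs.

| Task | Xue and Yang (2006b) | This paper |
|---|---|---|
| Separating components | Lemma 1 of Stone (1985) | Fubini's theorem |
| Bounding coefficients | Centered B-splines and their stability theorem (DeVore and Lorentz (1993)) | Equivalence of norms on polynomials of degree at most $p$ |
| Gram matrix | Truncation, Cramér's condition, an exponential inequality (Bosq (1998)), a union bound | The variance bound (A.3) |
| Noise | Orthogonality of the summands | The same bound |
| Empirical approximation error | Empirical projection and norm comparison | The same bound |
| Empirical centering | Further norm comparisons | The same bound |

The shortest alternative we can assemble from the literature repeats the argument of Newey (1997), with a covariance inequality in place of independence. This removes the exponential inequality in the third row, but leaves the other five tasks to separate arguments. Its noise step also needs either uncorrelated summands or more than two moments of $\varepsilon_i$. The next section shows that the assumptions provide neither.

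## 4. An Example

Take $d_1=d_2=1$ and $\sigma\equiv1$. Let the $\varepsilon_i$ be i.i.d. with a symmetric density, unit variance and no finite moment of order above two. Let the $X_i$ be i.i.d. uniform on $[0,1]$ and independent of the errors. Put

$$S_i=\operatorname{sign}(\varepsilon_{i-1}\varepsilon_i),\qquad T_i=1+S_i .$$

The signs of the errors are independent of their absolute values, and reversing all signs leaves every $S_j$ unchanged. So each $\varepsilon_i$ is independent of the entire sequence $\{(X_j,T_j)\}$. The process is 1-dependent and $T_i$ is bounded with $E(T_i^2|X_i)=2$, so every assumption on the data holds. However, the $S_i$ are independent symmetric signs, and therefore

$$E(T_1\varepsilon_1\,T_2\varepsilon_2)=(E|\varepsilon_1|)^2\,E\{(1+S_1)(1+S_2)S_2\}=(E|\varepsilon_1|)^2>0 .$$

The variance calculation in Section A.3 of Xue and Yang (2006b) omits cross terms of this kind. That is justified if $E(\varepsilon_i|\mathcal F_i,\varepsilon_1,\ldots,\varepsilon_{i-1})=0$, as was probably intended. The proof below does not need this further condition, so the theorem holds as it was stated.

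## Appendix

### A.1. Assumptions and notations

The conditions are those of Xue and Yang (2006b), with the same labels.

(C1) *$\mathbf X$ has an absolutely continuous density $f$ on $\chi$, with $0<c_1\le f\le c_2<\infty$.*

(C2) (i) *For some positive constants $c_3,\ldots,c_6,\delta_0$ and all $l,l'$, almost surely*

$$c_3I_{d_1}\le E(\mathbf T\mathbf T^\top|\mathbf X)\le c_4I_{d_1},\qquad c_5\le E\big(|T_lT_{l'}|^{2+\delta_0}\,\big|\,\mathbf X\big)\le c_6 .$$

(ii) *Each $T_l$ has a finite moment of sufficiently high order.*

(C3) *For each $s$, $\max_j|I_{s,j}|\le c_7\min_j|I_{s,j}|$. Also $N_n\asymp n^{1/(2p+3)}$, so that $h\asymp n^{-1/(2p+3)}$.*

(C4) *The process $\{(Y_i,\mathbf X_i,\mathbf T_i)\}_{i=-\infty}^\infty$ is strictly stationary, and its strong mixing coefficients satisfy $\alpha(k)\le c\rho^k$ for some $c>0$ and $0<\rho<1$.*

(C5) *The function $\sigma^2$ is measurable and bounded.*

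The proofs do not use the continuity of $f$, the constants $c_4$ and $c_5$, or (C2)(ii).

For a vector or matrix, $|\cdot|$ is the Euclidean norm of its entries and $|\cdot|_1$ is the sum of their absolute values. For a random variable, $\|\cdot\|_r$ is the $L_r$ norm. The letter $C$ denotes constants that may change from line to line. They may depend on the model, $p$ and $c_7$, but not otherwise on the knots, and not on $n$.

We use the following case of Davydov's covariance inequality (Hall and Heyde (1980, Corollary A.1)). If $U$ is a function of observation $0$ with $|U|\le L$, and $V$ is a square integrable function of observation $k\ge1$, then

$$|\operatorname{Cov}(U,V)|\le6L\|V\|_2\,\alpha(k)^{1/2}. \tag{A.1}$$

### A.2. Technical lemmas

Theorem 1 is a consequence of the following bound.

**Theorem 2.** *Assume* (C1), (C2)(i), (C4), (C5), *the ratio bound in* (C3), *and $\alpha_{ls}\in C^{p+1}([0,1])$ for all $l$ and $s\ge1$. There is a constant $C$ such that, for all $n\ge1$ and $\lambda>0$, outside an event of probability at most $C\{\lambda^{-2}+(nh^2)^{-1}\}$ the minimizer in* (3.2) *is unique and*

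$$\Delta_n\le C\tau_n,\qquad \tau_n=h^{p+1}+\lambda(nh)^{-1/2}.$$

The proof uses two lemmas, both under the assumptions of Theorem 2. Let $\psi_s(x)$ be the vector with entries

$$\Big(\frac{x-x_{s,j}}{|I_{s,j}|}\Big)^k\,1(x\in I_{s,j}),\qquad 0\le j\le N_n,\ 0\le k\le p .$$

Let $\Psi(\mathbf x,\mathbf t)$ be formed by stacking the vectors $t_l\psi_s(x_s)$ over all $l$ and $s$. At any point, at most $p+1$ entries of $\psi_s$ are nonzero, and they lie in $[0,1]$. Thus

$$|\psi_s|_1\le p+1,\qquad |\Psi(\mathbf x,\mathbf t)|_1\le C|\mathbf t| . \tag{A.2}$$

The entries of $\Psi$ need not belong to $\mathcal M_n$ or be linearly independent. All that is required of them is the next lemma.

**Lemma A.1.** *There is a constant $C_0$ such that every $g\in\mathcal M_n$ can be written as $g=\sum_{l,s}g_{ls}(x_s)t_l=\theta^\top\Psi$, where $\theta$ has blocks $\theta_{ls}$, $g_{ls}=\theta_{ls}^\top\psi_s\in\varphi_s$, and*

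$$\sum_{l,s}\|g_{ls}\|_2^2\le C_0\|g\|_2^2,\qquad |\theta|^2\le C_0h^{-1}\|g\|_2^2 .$$

**Proof.** Move constants into $g_{l1}$ so that $\int_0^1g_{ls}=0$ for $s\ge2$. Lemma 1 gives the first bound.

Each $g_{ls}$ is piecewise polynomial, so it equals $\theta_{ls}^\top\psi_s$ for some $\theta_{ls}$. By equivalence of norms on $R^{p+1}$, there is a $b_p>0$ with $\int_0^1(\sum_{k=0}^pa_ku^k)^2du\ge b_p|a|^2$ for all $a$. By the ratio bound, all interval lengths lie between $1/\{c_7(N_n+1)\}$ and $c_7/(N_n+1)$, so each is at least $h/c_7^2$. Rescaling each interval to $[0,1]$ and summing gives

$$\int_0^1g_{ls}^2\ge b_pc_7^{-2}\,h\,|\theta_{ls}|^2 .$$

Lemma 1 now gives the second bound. ∎

**Lemma A.2.** *Let $e=Y-m(\mathbf X,\mathbf T)$ and $W=1+|\mathbf T|^2+|\mathbf T||e|$. There is a constant $C$, independent of $K$ and $\xi$, such that every nonrandom measurable function $\xi=\xi(Y,\mathbf X,\mathbf T)$ with values in $R^K$ and $|\xi|_1\le W$ satisfies*

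$$E|\nu_n\xi|^2\le C/n .$$

**Proof.** We first bound the moments of $W$, with subscripts denoting time. By (C2)(i) with $l=l'$, the variable $A=1+|\mathbf T|^2$ lies in $L_q$, where $q=2+\delta_0$. By (C5), $E(|\mathbf T|^2e^2)\le CE|\mathbf T|^2$, so $W\in L_2$. For $k\ge1$, independence of $\varepsilon_0$ and $\varepsilon_k$ gives $\|e_0e_k\|_2\le C$. Hence in each term of

$$W_0W_k=A_0\cdot W_k+A_k\cdot|\mathbf T_0||e_0|+|\mathbf T_0||\mathbf T_k|\cdot|e_0e_k|,$$

the first factor is bounded in $L_q$ and the second in $L_2$, uniformly in $k$. Define $r\in(1,2)$ by $1/r=1/q+1/2$. Hölder's inequality gives $\|W_0(W_k+EW)\|_r\le C$ for all $k\ge1$.

Next let $U$ be a scalar function of one observation with $|U|\le W$. For $L>0$, split $U_0$ according to whether $W_0\le L$. Apply (A.1) to the bounded part, and the inequalities of Hölder and Markov to the rest:

$$\begin{aligned}|\operatorname{Cov}(U_0,U_k)|&\le6L\|W\|_2\,\alpha(k)^{1/2}+E\{W_0(W_k+EW)1(W_0>L)\}\\&\le CL\rho^{k/2}+C\,P(W>L)^{1-1/r}\\&\le C(L\rho^{k/2}+L^{-\gamma}),\end{aligned}$$

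where $\gamma=2-2/r>0$. With $L=\rho^{-k/4}$ the bound is summable in $k$. By stationarity, $E(\nu_nU)^2\le C/n$, with the same $C$ for all such $U$.

Finally, $|\eta^\top\xi|\le W$ for every $\eta\in\{-1,1\}^K$. Averaging over $\eta$ cancels the cross terms, so

$$E|\nu_n\xi|^2=2^{-K}\sum_\eta E\{\nu_n(\eta^\top\xi)\}^2\le C/n .\qquad ∎$$

### A.3. Proof of mean square consistency

**Proof of Theorem 2.** By (3.1), choose nonrandom $\beta_{ls}\in\varphi_s$ with $\|\beta_{ls}-\alpha_{ls}\|_\infty\le Ch^{p+1}$. Then

$$m_n=\sum_l\Big\{\alpha_{l0}+\sum_s\beta_{ls}(x_s)\Big\}t_l$$

belongs to $\mathcal M_n$, and $|m-m_n|\le Ch^{p+1}|\mathbf t|$. In particular $\|m-m_n\|_2\le Ch^{p+1}$ and, since $h\le1$, $|Y-m_n|\le|e|+C|\mathbf T|$.

Let $\xi$ list all the entries of

$$\Psi\Psi^\top,\qquad (Y-m_n)\Psi,\qquad \psi_s(X_s),\qquad \alpha_{ls}(X_s)\qquad(1\le l\le d_1,\ 1\le s\le d_2),$$

and put $D=|\nu_n\xi|$. Since $|\Psi\Psi^\top|_1=|\Psi|_1^2$, (A.2) gives $|\xi|_1\le CW$. Lemma A.2, applied to a constant multiple of $\xi$, yields

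$$ED^2\le C/n . \tag{A.3}$$

By Markov's inequality, outside an event of probability at most $C\{\lambda^{-2}+(nh^2)^{-1}\}$,

$$D\le\lambda n^{-1/2}\quad\text{and}\quad D\le h/(2C_0). \tag{A.4}$$

Assume (A.4). The rest of the proof is deterministic.

*The regression function.* For any $g=\theta^\top\Psi\in\mathcal M_n$, represented as in Lemma A.1,

$$|\nu_ng^2|=|\theta^\top\nu_n(\Psi\Psi^\top)\theta|\le D|\theta|^2\le\tfrac12\|g\|_2^2 . \tag{A.5}$$

Thus $E_ng^2=0$ forces $\|g\|_2=0$ and hence $\theta=0$, so the minimizer in (3.2) is unique.

From now on take $g=\hat m-m_n$. The normal equation $E_n\{(Y-\hat m)g\}=0$ says that $E_ng^2=E_n\{(Y-m_n)g\}$. Write $E_n=E+\nu_n$ on both sides, and use $E(e|\mathbf X,\mathbf T)=0$ and (A.5):

$$\begin{aligned}\|g\|_2^2&=\langle m-m_n,g\rangle+\theta^\top\nu_n\{(Y-m_n)\Psi\}-\nu_ng^2\\&\le Ch^{p+1}\|g\|_2+Ch^{-1/2}D\|g\|_2+\tfrac12\|g\|_2^2 .\end{aligned}$$

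By (A.4), $\|g\|_2\le C\tau_n$. Therefore $\|\hat m-m\|_2\le\|g\|_2+\|m_n-m\|_2\le C\tau_n$.

*The components.* Let $g_{ls}=\theta_{ls}^\top\psi_s$ be the components of $g$ from Lemma A.1, so that $\|g_{ls}\|_2\le C\tau_n$. Put $\kappa_{ls}=E_n(\beta_{ls}+g_{ls})$. Since $\hat m=m_n+g$, uniqueness of the representation (3.3) gives

$$\hat\alpha_{l0}-\alpha_{l0}=\sum_s\kappa_{ls},\qquad \hat\alpha_{ls}-\alpha_{ls}=(\beta_{ls}-\alpha_{ls})+g_{ls}-\kappa_{ls}. \tag{A.6}$$

By (2.2),

$$\kappa_{ls}=E_n(\beta_{ls}-\alpha_{ls})+\nu_n\alpha_{ls}+Eg_{ls}+\theta_{ls}^\top\nu_n\psi_s .$$

The four terms are at most $Ch^{p+1}$, $D$, $\|g_{ls}\|_2$ and $D|\theta|$ in absolute value. By (A.4), Lemma A.1 and $h\le1$, we have $D\le\tau_n$ and $D|\theta|\le C\|g\|_2$. Hence $|\kappa_{ls}|\le C\tau_n$, and (A.6) gives $\Delta_n\le C\tau_n$. ∎

**Proof of Theorem 1.** Under (C3), $nh^2\asymp n^{(2p+1)/(2p+3)}\to\infty$. For every $\lambda\ge1$, Theorem 2 therefore gives

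$$\limsup_{n\to\infty}P\Big[\Delta_n>C\lambda\big\{h^{p+1}+(nh)^{-1/2}\big\}\Big]\le C\lambda^{-2}.$$

The right side tends to zero as $\lambda\to\infty$, which is the assertion. ∎
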